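# Boundary Echoes in Surrogate Active Subspaces of Discontinuous Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Active subspaces of discontinuous simulators are usually computed from a smooth surrogate. Wycoff (2024) proposed that such an analysis estimates a matrix carried by the jump surfaces. We find the actual limit for two standard surrogates on the cube: total-degree polynomial chaos, and the Gaussian process with Gaussian kernel and a nugget. The Gaussian process hyperparameters may be fitted to the data within fixed bounds. For generic jump surfaces both estimates converge, after scaling, to one explicit matrix. Besides a term on the jumps, it has a term of the same order on the boundary of the cube. Each jump point contributes at the places where an inscribed ellipse through it touches the faces. As a result, for almost every direction of a planar step, the limit has full rank and the estimated direction is inconsistent. Weighting the gradients by a density that vanishes on the boundary restores consistency.

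## 1 Introduction

The Active Subspace Method (Constantine, 2015) ranks the input directions of a function $s$ by the eigenvectors of
$$\mathbf C[s]=\int\nabla s\,\nabla s^\top d\mu .$$
A simulator $f$ with jumps has no such matrix, so analysts fit a smooth surrogate and report its matrix instead. Wycoff (2024) asked what this procedure estimates. He studied local regression slopes on shrinking balls, and showed that their rescaled second moment tends to
$$\mathbf B_{f,\mu}=\sum_j c_j^2\int_{\mathcal D_j}\nu\nu^\top\delta\,dS .$$
Here $f$ jumps by $c_j$ across a surface $\mathcal D_j$ with unit normal $\nu$, and $\delta$ is the density of $\mu$. This matrix respects ridge structure, which is the main theoretical support for the practice.

The surrogates in use are not local regressions, however. In that article's experiments the Gaussian kernel recovered jump directions less accurately than the Matérn 3/2 kernel, and no limit was derived for either. We derive the limit for the Gaussian kernel and for polynomial chaos, and it is not a multiple of $\mathbf B_{f,\mu}$. Our contributions are as follows.

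1. Section 4 gives the limit for least-squares polynomial surrogates (Theorem 1). It contains a boundary term, which we call the *echo*.
2. The same section shows that the Gaussian-kernel estimate has the same limit, whatever its lengthscales within fixed bounds (Theorem 2).
3. Section 5 shows that both estimates are inconsistent for discontinuous ridge functions, including both discontinuous test functions of Wycoff (2024). The bias exaggerates every ratio between unequal loadings (Corollary 1).
4. Section 5 also gives a correction that requires no refitting (Corollary 2).

## 2 Motivation

Two elementary calculations point to the boundary.

### 2.1 A Step on the Interval

Let $s_n$ be the degree $n$ Legendre projection of a unit step at $y=\cos\theta\in(-1,1)$. Supplement B shows that
$$\frac1n\int_{-1}^1(s_n')^2dx=\frac1{\pi\sin\theta}\Big[1+\tfrac12\big(1+\cos\theta\,\sin((2n+2)\theta)\big)\Big]+o(1).\tag{1}$$
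The first term in the bracket comes from the jump. The second comes from the endpoints, near which the simulator is constant. On average over $n$, a third of the reported sensitivity arises there.

In one dimension this only rescales a number. In several dimensions it can change the eigenvectors.

### 2.2 Loss of Ridge Structure

Let $s$ be the $L^2$ projection of $f$ onto polynomials of total degree at most $n$, on a cube $\mathcal X$ with outer normal $\mathbf n$. Suppose $f$ is constant along $v$. The residual $f-s$ is orthogonal to $\partial_vp$ for every such polynomial $p$, so integration by parts gives
$$\int_{\mathcal X}p\,\partial_vs\,dx=-\int_{\partial\mathcal X}p\,(f-s)\,v\cdot\mathbf n\,dS .$$
The surrogate's derivative in an inactive direction is therefore determined by its boundary residual. To find the limit, we need to know how much of the Gibbs oscillation reaches each face, and where.

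## 3 Background

We review the closest work in sensitivity analysis and approximation theory.

### 3.1 Gradient Outer Products of Surrogates

Sudret and Mai (2015) compute derivative-based sensitivity measures from polynomial chaos expansions. Wycoff, Binois and Wild (2021) give the posterior mean of $\mathbf C$ under a Gaussian process in closed form.

Recovery guarantees exist in other settings. Zhu et al. (2026) treat kernel regression for polynomial multi-index models. Diakonikolas et al. (2024) allow discontinuous targets, but use Gaussian smoothing under Gaussian inputs, where there is no boundary.

### 3.2 Polynomial Approximation of Jumps

Legendre truncation does not commute with differentiation. Canuto and Quarteroni (1982) computed the commutator, and our identity (4) is a weighted version of their formula. The slow endpoint convergence of Legendre series is discussed by Babuška and Hakula (2019).

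The view that truncation errors travel along rays appears in Pinsky and Taylor (1997). Our Lemma 4(a) is related to average decay estimates for Fourier transforms (Brandolini, Hofmann and Iosevich, 2003). Inscribed ellipses also govern Bernstein inequalities on convex bodies (Burns et al., 2010). To our knowledge, the limiting gradient energy in several variables has not been determined before.

### 3.3 The Gaussian Kernel

Gaussian-kernel methods become polynomial methods when the lengthscale tends to infinity (Driscoll and Fornberg, 2002; Barthelmé et al., 2023). We need a comparison at fixed lengthscale and growing sample size. Our proof uses the description of the native space by Steinwart, Hush and Scovel (2006), and a Chebyshev change of basis like that of Fornberg, Larsson and Flyer (2011).

## 4 The Limit of the Surrogate Active Subspace

This section states the limit theorems. Proofs are in the Supplementary Material.

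Let $\mathcal X=[-1,1]^P$ with $P\ge2$. The measure $\mu$ has a continuous density with $\delta(-x)=\delta(x)$, for instance the uniform density. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $\|\cdot\|$ for the norm of $L^2(\mathcal X,dx)$. The simulator is
$$f=g+\sum_{j=1}^Jc_j\mathbb 1_{[h_j\le0]},\qquad g\in C^1,\quad h_j\in C^\infty .$$
Its jump surfaces are $\mathcal D_j=\{x\in\mathcal X:h_j(x)=0\}$, with normals $\nu=\nabla h_j/|\nabla h_j|$. It is evaluated at $N$ independent uniform points of $\mathcal X$.

Substitute $x=\cos\theta$ coordinatewise. On the torus $(\mathbb R/2\pi\mathbb Z)^P$, put $H_j(\theta)=h_j(\cos\theta)$ and $\Sigma_j=\{H_j=0\}$. Let $\mathbf 1=(1,\dots,1)$.

**Definition 1.** The simulator is *regular* if the following hold for every $j$.

- (R1) $\nabla H_j\ne0$ on $\Sigma_j$.
- (R2) Almost every $\theta\in\Sigma_j$ has nonzero Gaussian curvature and lies on no other $\Sigma_l$.
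- (R3) For almost every $\theta\in\Sigma_j$, no point $\theta+t\mathbf 1$ with $t\notin\pi\mathbb Z$ lies on some $\Sigma_l$ with normal parallel to $\nabla H_j(\theta)$.

Condition (R1) says that the jump surfaces are smooth and transversal to the faces of every dimension. The other two exclude coincidences that produce oscillation in $n$. Some such condition is needed: by (1), an off-center axis-aligned step has no limit. The conditions hold generically.

**Lemma 1.**

*(a) The simulator is regular if the $h_j=u\cdot x-\beta_j$ define distinct parallel hyperplanes, no $u_i$ is zero, and no hyperplane contains a vertex of $\mathcal X$.*

*(b) Arbitrary smooth $h_j$ give a regular simulator after adding to them Lebesgue-almost any cubic polynomials.*

For almost every jump point $y$ there is a unique $\theta$ with $\cos\theta=y$ and $\nu_i\sin\theta_i>0$ for all $i$. The curve $t\mapsto\cos(\theta+t\mathbf 1)$ is an ellipse through $y$ inscribed in the cube. It touches the faces $x_i=\pm1$ at $\pm z^i$, where
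$$z^i=\cos(\theta-\theta_i\mathbf 1).$$
We also set
$$\xi_i=|\nu_i|\sqrt{1-y_i^2},\qquad\rho=\sum_i\xi_i,\qquad\omega_i=\xi_i/\rho .$$

**Definition 2.** Let $\mathfrak m$ be the measure equal to $c_j^2(\pi\rho)^{-1}dS$ on each $\mathcal D_j$, and let
$$\mathbf G_{f,\mu}=\int\delta(y)\,\nu\nu^\top d\mathfrak m+\frac12\sum_{i=1}^P\Big(\int\delta(z^i)\,\omega_i\nu_i^2\,d\mathfrak m\Big)e_ie_i^\top .$$

The first term is $\mathbf B_{f,\mu}$ reweighted by the local resolution of polynomials. The second is the echo. It is diagonal, and it evaluates $\delta$ at boundary points that may be far from every jump.

**Theorem 1.** *Let $f$ be regular, and let $\hat s$ be the least-squares polynomial of total degree at most $n$. If $n\to\infty$ and $n\le N^{1/(3P+5)}$, then*
$$\mathbf C[\hat s]/n\to\mathbf G_{f,\mu}\quad\text{in probability.}$$
*The exact Legendre projection has the same limit.*

The echo is therefore not a sampling error.

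Next consider a zero-mean Gaussian process with covariance $\sigma^2\exp\{-\sum_i\gamma_i(x_i-x_i')^2\}$ and nugget variance $\sigma^2\tau$. Let $\mathcal H$ be the native space of the correlation function, and define
$$L=\log\frac N{2^P\tau},\qquad n=\frac L{\log L}.$$
At fixed lengthscales, this process acts as a sharp truncation of degree about $n$.

**Lemma 2.** *Let $f$ be regular, and let $s$ minimize $\|f-s\|^2+e^{-L}\|s\|_{\mathcal H}^2$. Let $\Pi f$ be the orthogonal projection of $f$ onto the span of the functions $x^ke^{-\sum_i\gamma_ix_i^2}$ with*
$$\sum_i\log^+\!\big(k_i!\,(2/\gamma_i)^{k_i}\big)\le L .$$
*Then $\|\nabla(s-\Pi f)\|^2=o(n)$ as $L\to\infty$, uniformly for $\gamma$ in compact subsets of $(0,\infty)^P$.*

This leads to our second main result.

**Theorem 2.** *Let $f$ be regular. The hyperparameters may depend on the data in any way, provided that:*

- *$\gamma$ stays in a fixed compact subset of $(0,\infty)^P$;*
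- *$\sigma^2\tau$ is bounded;*
- *$L\to\infty$ and $L\le N^{1/(3P+5)}$.*

*Let $\hat{\mathbf C}$ be either $\mathbf C$ of the posterior mean or the posterior mean of $\mathbf C$. Then*
$$\hat{\mathbf C}/n\to\mathbf G_{f,\mu}\quad\text{in probability.}$$

The theorem covers maximum likelihood with $\gamma$ and $\tau$ confined to a fixed box of positive values, because the fitted variance satisfies $\hat\sigma^2\tau\le\sup f^2$. In that case $n\sim\log N/\log\log N$. It also covers nuggets that decay faster than any power of $N$. No hyperparameter appears in the limit.

## 5 Consequences for Ridge Functions

Let $\hat{\mathbf C}$ denote any of the estimates in Theorems 1 and 2.

**Corollary 1.** *Let $\mu$ be uniform. Let $f$ be as in Lemma 1(a), with $|u|=1$ and at least one nonzero jump inside the cube. Then $\hat{\mathbf C}/n$ tends to a positive multiple of*
$$\mathbf M=uu^\top+\tfrac12\operatorname{diag}(\bar\omega_iu_i^2),$$
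*where $\bar\omega_i$ is the $\mathfrak m$-average of $\omega_i$. Moreover:*

*(a) $\mathbf M$ is positive definite.*

*(b) Its leading eigenvector $\hat u$ satisfies $|\hat u_i/\hat u_l|>|u_i/u_l|$ whenever $|u_i|>|u_l|$. The estimated direction is consistent if and only if all the $|u_i|$ are equal.*

*(c) Suppose $P\ge3$ and the $|u_i|$ are distinct. Let $v$ be the last eigenvector of $\mathbf M$, and take $g=A\,v\cdot x$. Then $f$ depends only on $u\cdot x$ and $v\cdot x$. However large $A$ is, the estimated active subspace of each dimension below $P$ tends to a subspace orthogonal to $v$.*

After rescaling the cube, parts (a) and (b) apply to the step and square-wave test functions of Wycoff (2024), for almost every $u$. In part (c), a direction along which $f$ is constant outranks one that can carry nearly all of its variance. The local regression matrices of that article cannot do this, since their range lies in $\operatorname{span}(u,v)$.

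As an example, for $f=\mathbb 1_{[2x_1+x_2\le0]}$ direct integration gives
$$\bar\omega_2=\frac{\pi/8-\sqrt3/6}{\pi/36+\sqrt3/6}\approx0.277 .$$
The true direction makes an angle of $26.6^\circ$ with the first axis, and the estimate converges to $21.4^\circ$. For a centered step with $u\to e_1$, the small loadings shrink by a factor tending to $2/3$.

Because the echo sees only the boundary values of $\delta$, it can be removed.

**Corollary 2.** *Suppose $f$ is regular, and $\delta$ vanishes on $\partial\mathcal X$ and is positive inside, as with $\delta\propto\prod_i(1-x_i^2)$. Then $\mathbf G_{f,\mu}$ has the same range as $\mathbf B_{f,\mu}$. For the simulators of Corollary 1, $\hat{\mathbf C}/\operatorname{tr}\hat{\mathbf C}\to uu^\top$ in probability.*

## 6 Discussion

**Summary:** We found the limit of the active subspace matrix for polynomial and Gaussian-kernel surrogates of generic simulators with jumps. It consists of a jump term and a diagonal boundary term of the same order.

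**Conclusions:** With uniform weighting, these estimates do not respect ridge structure, and more data do not help. The echo has at most half the trace of the jump term. It matters most when a few inputs dominate, or when one looks beyond the leading direction. A weight that vanishes on the boundary avoids it.

**Future Work:** We give no convergence rates. With a fixed nugget the effective degree grows slowly, so Theorem 2 does not quantify the small-sample experiments of Wycoff (2024). Exact interpolation and shrinking lengthscales are outside its scope. It would also be interesting to know whether inscribed ellipses describe the echo on every convex domain.

# Supplementary Material

Sections A–D prove the limit for a family of orthogonal projections. Section E reduces the Gaussian kernel to this family, Section F handles sampling, and Section G proves Lemma 1 and the corollaries.

The vector $\gamma$ may vary with $n$ in a compact set, and $\gamma=0$ is the polynomial case. By passing to subsequences we assume that $\gamma$ converges. The final limits do not depend on $\gamma$, so they hold uniformly.

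## A One-Dimensional Estimates

Let $q_k=e^{-\gamma t^2}p_k$ be the Gram–Schmidt orthonormalization of $t^ke^{-\gamma t^2}$ in $L^2[-1,1]$. It has the parity of $k$, and $b_k:=q_k(1)>0$. It satisfies $tq_k=\alpha_{k+1}q_{k+1}+\alpha_kq_{k-1}$ with $0\le\alpha_k\le1$. We write $\hat\psi$ for the Fourier coefficients of $\psi\circ\cos$, and $T_l$ for the Chebyshev polynomials.

**Lemma 3.**

*(a) We have $b_k^2=k+O(1)$, $b_k^2\asymp k+1$, and*
$$q_k'=2b_k\sum_{j<k,\ k-j\text{ odd}}b_jq_j+Rq_k,\qquad Rq_k=2\gamma(\alpha_kq_{k-1}-\alpha_{k+1}q_{k+1}).\tag{2}$$
*The operator $R$ is bounded and antisymmetric, and $\|q_k'\|^2\le C(k+1)^3$.*

*(b) We have $|q_k(\cos\theta)|\le C|\sin\theta|^{-1/2}$, and*
$$q_k(\cos\theta)|\sin\theta|=\sum_{l\in\mathbb Z}W_{k,l}e^{\mathrm il\theta},\qquad|W_{k,l}|\le C\big(1+\big||l|-k\big|\big)^{-3/2}.$$

*(c) As $k\to\infty$, $W_{k,k+a}\to W_a$, where $W(\theta)=\sum_aW_ae^{\mathrm ia\theta}$ satisfies $|W|^2=|\sin\theta|/(2\pi)$. Also $\langle\psi q_k,q_{k+a}\rangle\to\hat\psi(a)$ for every polynomial $\psi$.*

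*Proof.* (a) The function $q_k'+2\gamma tq_k=e^{-\gamma t^2}p_k'$ lies in the span of $q_0,\dots,q_{k-1}$. This gives $\langle q_k',q_j\rangle$ for $j\ge k$, and integration by parts gives it for $j<k$. Integrating $(tq_k^2)'$ gives $b_k^2=k+\frac12-2\gamma\int t^2q_k^2$. The other claims follow.

(b) We have $W_{k,l}=\pi^{-1}\int T_{|l|}q_k$. For $\gamma=0$, $q_k$ is the normalized Legendre polynomial $\bar P_k=\sqrt{k+1/2}\,P_k$, and the pointwise bound is Bernstein's inequality (Szegő, 1975, §7.3).

The integral $\int T_lP_k$ vanishes unless $l-k$ is even and nonnegative. For $l>k$ it then equals (Alpert and Rokhlin, 1991)
$$-\frac{l}{(l+k+1)(l-k)}\,\frac{\Gamma(\frac{l-k-1}2)}{\Gamma(\frac{l-k}2)}\,\frac{\Gamma(\frac{l+k}2)}{\Gamma(\frac{l+k+1}2)} .$$
This gives the coefficient bound for $l>k$. Cauchy–Schwarz gives it for $l=k$.

Both bounds pass to $\gamma>0$ because $|\langle q_k,\bar P_j\rangle|\le C2^{-|j-k|}$. To see this for $j>k$, subtract from $e^{-\gamma t^2}$ its Taylor polynomial of degree $j-k-1$ and use orthogonality. For $j<k$, write $\bar P_j=e^{-\gamma t^2}(e^{\gamma t^2}\bar P_j)$ and do the same with $e^{\gamma t^2}$ and degree $k-j-1$.

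(c) Szegő's mean-square asymptotics (Simon, 2011, §3.7) state that, for some $U$ with $|U|=1$,
$$|\sin\theta|^{1/2}q_k(\cos\theta)-\sqrt{2/\pi}\operatorname{Re}\big(e^{\mathrm ik\theta}U(\theta)\big)\to0\quad\text{in }L^2 .$$
The Riemann–Lebesgue lemma gives both claims for fixed $\gamma$.

They persist for convergent $\gamma$, since $q_k$ is $L^2$-continuous in $\gamma$ uniformly in $k$. Indeed, suppose two weights $w,\tilde w$ have ratio in $[e^{-\eta},e^\eta]$. By minimality, their monic orthogonal polynomials satisfy
$$\|\tilde\pi_k-\pi_k\|_w^2=\|\tilde\pi_k\|_w^2-\|\pi_k\|_w^2\le(e^{2\eta}-1)\|\pi_k\|_w^2 .\qquad∎$$

## B Splitting the Gradient

For $k\in\mathbb N^P$ let $q_k=\prod_iq_{k_i}(x_i)$, using $\gamma_i$ in coordinate $i$. Once $i$ is fixed, a prime denotes the other coordinates. Set
$$a_k=\langle f,q_k\rangle,\qquad d_{i,k}=\int q_k\,d(\partial_if)-\langle R_if,q_k\rangle,\qquad\mathbf d_k=(d_{i,k})_i .$$
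Here $\partial_if$ is the distributional derivative in the open cube. We put $\mathbf d_k=0$ outside $\mathbb N^P$.

The function $q_{m+1}/b_{m+1}-q_{m-1}/b_{m-1}$ vanishes at $\pm1$. Integrating it by parts against $f$ and using (2) gives, for $k_i\ge1$,
$$2b_{k_i}a_k=\frac{d_{i,k-e_i}}{b_{k_i-1}}-\frac{d_{i,k+e_i}}{b_{k_i+1}} .\tag{3}$$

Let $\Lambda\subset\mathbb N^P$ be finite and downward closed. Write $\Pi_\Lambda f=\sum_{k\in\Lambda}a_kq_k$ and $\partial_i\Lambda=\{k\in\Lambda:k+e_i\notin\Lambda\}$. Differentiate by (2) and insert (3). The sum over each parity class of $k_i$ telescopes, which yields
$$\partial_i\Pi_\Lambda f(x)=A_i(x)-E_i^+(x)-E_i^-(-x)+R_i\Pi_\Lambda f(x),\tag{4}$$
where
$$A_i=\sum_{k\in\Lambda}d_{i,k}q_k,\qquad E_i^\pm=\sum_{k\in\partial_i\Lambda}(\pm1)^{|k|_1}\beta_k^\pm\,Q_{k_i}(x_i)\,q_{k'}(x'),$$
$$\beta_k^\pm=\frac12\Big(\frac{d_{i,k}}{b_{k_i}}\pm\frac{d_{i,k+e_i}}{b_{k_i+1}}\Big),\qquad Q_m=\sum_{j\le m}b_jq_j .$$
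The last term of (4) is bounded in $L^2$. Lemma 3(a) and the Christoffel–Darboux formula give
$$\|Q_m\|^2=\tfrac12m^2+O(m+1),\qquad(1-t)Q_m=\alpha_{m+1}(b_{m+1}q_m-b_mq_{m+1}).\tag{5}$$

*Proof of (1).* Here $\gamma=0$ and, up to sign, $d_k=\bar P_k(y)$. Laplace's formula gives
$$d_k^2=\frac{1+\sin((2k+1)\theta)}{\pi\sin\theta}+o(1).$$
By (5), $Q_n(\pm y)=O(\sqrt n)$, so the cross terms with $A$ in (4) are $O(1)$. Hence
$$\|s_n'\|^2=\sum_{k\le n}d_k^2+\frac n4(d_n^2+d_{n+1}^2)+O(1),$$
which gives (1). ∎

## C Coefficients Near the Truncation

Let $\|\cdot\|_n$ be norms on $\mathbb R^P$ that are invariant under sign changes of coordinates and converge to $|\cdot|_1$. For a fixed $B$, put
$$\Lambda_n=\{k\in\mathbb N^P:\|k\|_n\le n\},\qquad\mathcal S_n=\{k\in\mathbb N^P:\big|\|k\|_n-n\big|\le B\}.$$
Comparing volumes shows that the shell $\mathcal S_n$ has $O(n^{P-1})$ points. We call a subset of a shell *negligible* if it has $o(n^{P-1})$ points.

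We call $\Lambda_n$ *admissible* if, for each $i$ and each $v\in\mathbb Z^P$ with $v\cdot\mathbf 1=0$, the sets $\partial_i\Lambda_n$ and $\partial_i\Lambda_n+v$ differ in $o(n^{P-1})$ points. Total-degree sets are admissible.

**Lemma 4.** *Let $f$ be regular.*

*(a) The sum of $|\mathbf d_k|^2$ is $O(1)$ over $\mathcal S_n$, and $o(1)$ over negligible sets.*

*(b) If $\Lambda_n$ is admissible, $\chi$ is continuous and $v\in\mathbb Z^P$, then*
$$\sum_{k\in\partial_i\Lambda_n}\chi\Big(\frac k{|k|_1}\Big)\frac{\mathbf d_k\mathbf d_{k+v}^\top+\mathbf d_{k+e_i}\mathbf d_{k+e_i+v}^\top}2\to\int\chi(\omega)\cos(v\cdot\theta)\,\nu\nu^\top d\mathfrak m .$$

*Proof.* The contributions of $\nabla g$ and $R_if$ are square summable, so they tend to zero in $\ell^2(\mathcal S_n)$. What remains is a sum over the surfaces of
$$I_k(\phi)=\int_{\mathcal D}\phi\,q_k\,\frac{dS}{|\nabla h|},\qquad\text{with }\phi=-c\nabla h .$$
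For any smooth $\phi$, let
$$F(l)=2^{-P}\int_\Sigma\phi(\cos\theta)\,e^{\mathrm il\cdot\theta}\frac{dS}{|\nabla H|},$$
and let $\|\phi\|_\Sigma$ be the $L^2(\Sigma)$ norm of $\phi\circ\cos$.

Changing variables gives $I_k=\sum_lW_{k,l}F(l)$, where $W$ now denotes products over coordinates. Since $F$ is even in each coordinate, Lemma 3(b) gives
$$|I_k|\le C\sum_{a\in\mathbb Z^P}w(a)|F(k+a)|,\qquad w(a)=\prod_i(1+|a_i|)^{-3/2}.\tag{6}$$
The weights with $|a|>A$ sum to $O(A^{-1/2})$.

**Step 1: an upper bound.** We show that, with $C$ independent of $\phi$,
$$\limsup_n\|I(\phi)\|_{\ell^2(\mathcal S_n)}\le C\|\phi\|_\Sigma .\tag{7}$$

Let $\eta=1/(40\sqrt P)$. Split $\Sigma$ by a fixed smooth nonnegative partition of unity. Choose it so that each patch is a graph over a coordinate hyperplane, and its normals lie within angle $\eta$ of some vector $u_0$. By nonstationary phase, a smooth density on the patch has rapidly decaying Fourier coefficients at angles of at least $2\eta$ from $\pm u_0$.

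First let $|a|\le\eta'n$, with $\eta'$ small and fixed. The points $k\in\mathcal S_n$ at angle at least $3\eta$ from $\pm u_0$ contribute $o(1)$, uniformly in $a$.

Now take $k,l\in\mathcal S_n$ within angle $3\eta$ of $u_0$; the case of $-u_0$ is the same. Suppose $k-l$ is within angle $2\eta$ of $u_0$. Then $k=(1+|k-l|/|l|)\,l+z$ with $|z|\le5\eta|k-l|$. For large $n$ we have $\frac12|\cdot|\le\|\cdot\|_n\le2\sqrt P|\cdot|$, so
$$2B\ge\|k\|_n-\|l\|_n\ge\tfrac14|k-l| .$$
Thus all long differences $k-l$ are nonstationary. The Gram matrix of these exponentials $e^{\mathrm ik\cdot\theta}$, weighted by the partition function, therefore has bounded absolute row sums. Schur's test and duality bound their contribution by $C\|\phi\|_\Sigma$. Summing over patches,
$$\|F(\cdot+a)\|_{\ell^2(\mathcal S_n)}\le C\|\phi\|_\Sigma+o(1).$$

For arbitrary $a$, fix the frequency in the graph direction and apply Parseval in the others. There are $O(n)$ such frequencies, so $\|F(\cdot+a)\|_{\ell^2(\mathcal S_n)}\le C\sqrt n\|\phi\|_\Sigma$. The shifts with $|a|>\eta'n$ have total weight $O(n^{-1/2})$, so (6) gives (7).

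**Step 2: stationary phase.** Call a point of $\Sigma$ *good* if it has curvature $\kappa\ne0$, lies on no other surface, and has no zero entry in $\nabla H$. The good set is open and invariant under sign changes. It has full measure by (R2), because the Gauss map is a local diffeomorphism where $\kappa\ne0$.

By (7), we may multiply $\phi$ by a smooth cutoff so that its support on $\Sigma$ is a compact set of good points. The resulting error in $\ell^2(\mathcal S_n)$ is arbitrarily small in the limit. It therefore suffices to treat such $\phi$.

Stationary phase (Hörmander, 1990, §7.7) gives, for $l\in\mathbb N^P$,
$$F(l)=2^{-P}\Big(\frac{2\pi}{|l|}\Big)^{\frac{P-1}2}\sum_{\theta:\,\nabla H(\theta)\parallel l}\frac{\zeta(\theta)\,\phi(\cos\theta)}{|\nabla H|\,|\kappa|^{1/2}}e^{\mathrm il\cdot\theta}+O(|l|^{-\frac{P+1}2}),$$
where $\zeta$ is locally constant and $|\zeta|=1$. Locally in the direction of $l$, the stationary points form finitely many distinct smooth branches $\theta(l)$. The phase $l\cdot\theta(l)$ has gradient $\theta(l)$. To leading order, a fixed shift $a$ therefore multiplies each term by $e^{\mathrm ia\cdot\theta}$.

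The shifts with $A<|a|\le\eta'n$ contribute $O(A^{-1/2})$ to (6) in $\ell^2(\mathcal S_n)$. For larger shifts, the bound $|F(l)|^2\le C(1+|l|)^{1-P}$ gives
$$\|F(\cdot+a)\|^2_{\ell^2(\mathcal S_n)}\le C|\mathcal S_n|^{1/P}=o(n),$$
so they contribute $o(1)$.

The leading terms vanish unless every $k_i$ is of order $n$, and there Lemma 3(c) applies. Letting $n\to\infty$ and then $A\to\infty$ gives, up to $o(1)$ in $\ell^2(\mathcal S_n)$,
$$I_k=\Big(\frac{2\pi}{|k|}\Big)^{\frac{P-1}2}\sum_{\theta:\,\nabla H(\theta)\parallel k}\frac{W(\theta)\,\zeta(\theta)\,\phi(\cos\theta)}{|\nabla H|\,|\kappa|^{1/2}}e^{\mathrm ik\cdot\theta}.\tag{8}$$
The right side is uniformly $O(n^{-(P-1)/2})$. This proves (a).

**Step 3: products of a branch with itself.** Insert (8) into the sum in (b). A point of $\partial_i\Lambda_n$ is determined by $k'$, and $|k|_1/n\to1$ uniformly. These products therefore form Riemann sums.

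On a plane $|k|_1=n$ we have $dk'=|k|^P|k|_1^{-1}d\Omega$, and the solid angle satisfies $d\Omega=|\kappa|\,dS$. The limit is thus
$$\frac1{2\pi}\int\chi(\omega)\,e^{-\mathrm iv\cdot\theta}\,\frac{\phi\phi^\top}{|\nabla H|_1}\prod_l|\sin\theta_l|\,\frac{dS}{|\nabla H|},$$
taken over the points where all entries of $\nabla H$ have the same sign. Almost every $y\in\mathcal D$ has exactly two such lifts, $\pm\theta$. Since $|\nabla H|_1=\rho|\nabla h|$, changing variables and removing the cutoff gives the limit stated in (b).

**Step 4: products of distinct branches.** Use a partition of unity in the direction of $k$. Two distinct branches $\theta,\tilde\theta$ then contribute
$$Z_n[\psi]=n^{1-P}\sum_{k\in\partial_i\Lambda_n}\psi(k/|k|_1)\,e^{\mathrm ik\cdot(\theta-\tilde\theta)}$$
up to $o(1)$. The amplitude $\psi$ is continuous and contains the factor $1+e^{\mathrm i(\theta_i-\tilde\theta_i)}$.

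For any continuous amplitude we have $\limsup|Z_n[\psi]|\le\int|\psi|$. Shifting $k$ by $e_l-e_m$ and using admissibility gives
$$Z_n\big[\psi\cdot\big(1-e^{\mathrm i(e_l-e_m)\cdot(\theta-\tilde\theta)}\big)\big]\to0 .$$
These factors vanish simultaneously only on the closed set $\mathcal R$ of directions where $\theta-\tilde\theta=t\mathbf 1$ on the torus for some $t$. A partition of unity away from $\mathcal R$ now gives
$$\limsup|Z_n[\psi]|\le\int_{\mathcal R}|\psi| .$$
The branches are distinct, so (R3) gives $t=\pi$ almost everywhere on $\mathcal R$. The factor $1+e^{\mathrm i(\theta_i-\tilde\theta_i)}$ vanishes there, and hence $Z_n[\psi]\to0$. ∎

## D The Limit for Projections

**Proposition 1.** *If $f$ is regular and $\Lambda_n$ is admissible, then $\mathbf C[\Pi_{\Lambda_n}f]/n\to\mathbf G_{f,\mu}$.*

*Proof.* We find the limiting energy measure of each term in (4). For a polynomial $\psi$, the numbers $\langle\psi q_k,q_{k+v}\rangle$ are bounded and vanish for $v$ outside a finite set. They tend to $\hat\psi(v)$ as $\min_lk_l\to\infty$.

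**The jump term.** By Lemma 4(a), each layer $|k|_1=m$ has bounded energy. Replacing $\Lambda_n$ by the total-degree set therefore changes $A=(A_i)_i$ by $o(\sqrt n)$ in $L^2$. Apply Lemma 4(b) to pairs of consecutive layers, discard negligible sets by Lemma 4(a), and average over $m\le n$. This gives
$$\frac1n\int\psi AA^\top dx\to\sum_v\hat\psi(v)\int\cos(v\cdot\theta)\,\nu\nu^\top d\mathfrak m=\int\psi(y)\,\nu\nu^\top d\mathfrak m .\tag{9}$$

**The echo.** By (5) and Lemma 4(a), $\|E_i^\pm\|^2=O(n)$ and $\|(1-x_i)E_i^\pm\|^2=O(1)$. We may thus replace $\psi$ by its restriction to $x_i=1$.

Expand $\int\psi\,[(E_i^+)^2+(E_i^-)^2]$ as a sum over $k,l\in\partial_i\Lambda_n$. Only finitely many values of $v'=l'-k'$ occur. Extend each to a vector $v$ with $v\cdot\mathbf 1=0$. By admissibility, $l=k+v$ outside a negligible set. That set contributes $o(n)$, by Cauchy–Schwarz and Lemma 4(a).

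When $l=k+v$ the signs $(-1)^{|k|_1}$ and $(-1)^{|l|_1}$ cancel. Using (5) and $b_m^2=m+O(1)$, the integral becomes
$$\sum_{v'}\hat\psi(v')\sum_{k\in\partial_i\Lambda_n}\frac{k_i}2\cdot\frac{d_{i,k}d_{i,k+v}+d_{i,k+e_i}d_{i,k+e_i+v}}2+o(n).$$
Since $v\cdot\theta=v'\cdot(\theta'-\theta_i\mathbf 1)$, Lemma 4(b) gives
$$\frac1n\int\psi\,[(E_i^+)^2+(E_i^-)^2]\,dx\to\frac12\int\psi(z^i)\,\omega_i\nu_i^2\,d\mathfrak m .\tag{10}$$
The total masses are bounded, so (9) and (10) extend to continuous $\psi$.

**Cross terms.** A surface of nonzero curvature meets a hyperplane in a null set. So for $l\ne i$ we have $\theta_l-\theta_i\notin\pi\mathbb Z$ almost everywhere, and $z^i$ lies in the relative interior of its face.

The limiting energies of $A$, of the $E_i^+(x)$ and of the $E_i^-(-x)$ are therefore carried by disjoint sets, namely the open cube and its $2P$ open faces. Given two of these terms, choose a continuous $0\le\psi\le1$ such that $\psi$ has small integral for one limit and $1-\psi$ for the other. Cauchy–Schwarz then shows that the absolute value of their product has integral $o(n)$.

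Finally take $\psi=\delta$ in (9) and (10), and use $\delta(-x)=\delta(x)$. ∎

## E The Gaussian Kernel

We prove Lemma 2 and show that its index set is admissible.

**Step 1: the native norm.** In one dimension put $\lambda_k=(\gamma/2)^k/k!$. The functions $\sqrt{\lambda_k}(2t)^ke^{-\gamma t^2}$ form an orthonormal basis of $\mathcal H$ (Steinwart, Hush and Scovel, 2006).

The coefficient of $(2t)^{k-2j}$ in $T_k$ is at most $\binom{k-j}j$ in modulus. That of $T_{k-2j}$ in $(2t)^k$ is at most $2\binom kj$. We also have
$$1\le\frac{\sqrt{k!\,(k-2j)!}}{(k-j)!}\le2^j .$$
After multiplication by $\sqrt{\lambda_k/\lambda_{k-2j}}$, both coefficients are therefore at most $2\gamma^j/j!$. By Schur's test, the functions $\sqrt{\lambda_k}T_ke^{-\gamma t^2}$ form a Riesz basis.

The triangular changes of basis between $T_k$ and $p_k$ have bounded entries. This follows from Cauchy–Schwarz in one direction and from the pointwise bound of Lemma 3(b) in the other. Since $\sqrt{\lambda_k/\lambda_j}\le\sqrt{\lambda_{k-j}}$ for $j\le k$, Schur's test shows that the $\sqrt{\lambda_k}q_k$ also form a Riesz basis.

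Define
$$\Phi(z)=\sum_i\max\{0,\ \log\Gamma(|z_i|+1)+|z_i|\log(2/\gamma_i)\},\qquad t_k=e^{(\Phi(k)-L)/2}.$$
Then $e^{-\Phi(k)}\asymp\prod_i\lambda_{k_i}$. Taking tensor products, there is an operator $G$ on $\ell^2$ with $C^{-1}\preceq G\preceq C$ such that
$$e^{-L}\Big\|\sum_ks_kq_k\Big\|_{\mathcal H}^2=\langle ts,G(ts)\rangle .\tag{11}$$

**Step 2: admissibility.** The index set of Lemma 2 is $\Lambda=\{k:\Phi(k)\le L\}$. The function $\Phi$ is convex and invariant under sign changes, with $\Phi(0)=0$. By Stirling's formula, $\Phi(nz)/L\to|z|_1$ locally uniformly. Hence $\Lambda=\Lambda_n$ for the norm with unit ball $\{z:\Phi(nz)\le L\}$.

Convexity along rays gives $\big|\|k\|_n-n\big|\le n|\Phi(k)-L|/L$. So the points with $|\Phi(k)-L|\le3\log n$ lie in a shell $\mathcal S_n$.

We claim that $\mathcal A_T=\{k:|\Phi(k)-L|\le T\}$ is negligible for fixed $T$. Discard the points where some $k_l<\eta n$, or where $|\log(k_1\gamma_2/(k_2\gamma_1))|<\eta$. By comparing volumes, their number is an arbitrarily small multiple of $n^{P-1}$ when $\eta$ is small.

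From each remaining $k\in\mathcal A_T$, take $\lfloor\sqrt{\log n}\rfloor$ steps in direction $e_1-e_2$. Each step changes $\Phi$ by $\log(k_1\gamma_2/(k_2\gamma_1))+o(1)$, which is bounded and at least $\eta/2$ in modulus. These paths stay in $\mathcal S_n$, and each point lies on $O(1+T/\eta)$ of them. So there are $O(n^{P-1}/\sqrt{\log n})$ remaining points, which proves the claim.

Now fix $v$ with $v\cdot\mathbf 1=0$. On the part of a shell where all $k_l\ge\eta n$, a shift by $v$ changes $\Phi$ by at most some $T=T(v,\eta)$. If such a $k$ is in $\partial_i\Lambda$, and neither $k$ nor $k+e_i$ is in $\mathcal A_T$, then $k+v\in\partial_i\Lambda$. Letting $\eta\to0$ proves admissibility.

**Step 3: comparison with truncation.** Let
$$m_k=\min(t_k,1/t_k),\qquad\varepsilon^2=\sum_km_k^2a_k^2=\sum_ke^{-|\Phi(k)-L|}a_k^2 .$$
Apply (3) with the largest coordinate of $k$. By Lemma 4(a), the sum of $a_k^2$ is $O(n^{-2})$ over a shell and $o(n^{-2})$ over $\mathcal A_T$. Splitting the sum at $|\Phi-L|=T$ and at $3\log n$ gives
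$$\varepsilon^2\le o(n^{-2})+Ce^{-T}n^{-2}+n^{-3}\|f\|^2 .$$
Since $T$ is arbitrary, $\varepsilon^2=o(n^{-2})$.

By (11), the coefficients of the minimizer satisfy $s-a+t\,G(ts)=0$. Put $r=s-a\mathbb 1_\Lambda$ and pair this equation with $r$:
$$\|r\|^2+\langle tr,G(tr)\rangle=\langle a\mathbb 1_{\Lambda^c},r\rangle-\langle tr,G(ta\mathbb 1_\Lambda)\rangle\le C\varepsilon\|tr\| .$$
Hence $\|tr\|\le C\varepsilon$, and so $\|ts\|\le C\varepsilon$. On $\Lambda$ the equation reads $r=-t\,G(ts)$. Together these show that $r_k=m_kz_k$ with $\|z\|_{\ell^2}\le C\varepsilon$.

Along a line in direction $e_i$, $\Phi$ increases by at least $1$ per step beyond a fixed index, and it exceeds $L$ once $k_i\ge2n$. Thus $\sum_{k_i}m_k^2(k_i+1)^3\le Cn^3$ on every such line. Orthogonality in $x'$, Cauchy–Schwarz and Lemma 3(a) give
$$\|\partial_i(s-\Pi_\Lambda f)\|^2=\sum_{k'}\Big\|\sum_{k_i}r_kq_{k_i}'\Big\|^2\le Cn^3\varepsilon^2=o(n).\qquad∎$$

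## F Proofs of Theorems 1 and 2

Let $s$ be the exact Legendre projection or the minimizer in Lemma 2. Sections D and E give $\mathbf C[s]/n\to\mathbf G_{f,\mu}$. The fitted surrogate $\hat s$ solves the same problem with $\|\cdot\|^2$ replaced by
$$\|\psi\|_N^2=\frac{2^P}N\sum_{m=1}^N\psi(x_m)^2 .$$

Let $M=\lceil N^{1/(3P+5)}\rceil$, and let $\mathcal P_M$ be the polynomials of degree at most $M$ in each variable. They satisfy the Nikolskii and Markov inequalities
$$\|p\|_\infty\le CM^P\|p\|,\qquad\|\nabla p\|\le CM^2\|p\| .$$
Write $\Delta(\psi)=2^PN^{-1}\sum_m\psi(x_m)-\int\psi\,dx$, and put
$$\Delta_*=\sup\{|\Delta(p)|+|\Delta(fp)|:\ p\in\mathcal P_{2M},\ \|p\|\le1\}.$$
Summing variances over an orthonormal basis gives $\mathbb E\Delta_*^2\le CM^P/N$. Hence $M^{P+2}\Delta_*\to0$ in probability. This quantity does not involve the hyperparameters.

In the Gaussian case, comparison with the zero function gives $\|s\|_{\mathcal H},\|\hat s\|_{\mathcal H}\le Ce^{L/2}\le Ce^{M/2}$. Every $\psi\in\mathcal H$ is entire and bounded by $C\|\psi\|_{\mathcal H}$ on the polydisc of radius $3$. By Taylor expansion, $s$ and $\hat s$ are within $Ce^{-M/2}$ of $\mathcal P_M$ in $C^1(\mathcal X)$. In the polynomial case they belong to $\mathcal P_M$.

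Put $r=\hat s-s$. Subtracting the two normal equations, tested against $r$, gives $\|r\|_N^2\le\Delta((f-s)r)$. Since $\|s\|\le\|f\|$,
$$\|r\|^2\le\Delta\big((f-s-r)r\big)\le CM^P\Delta_*(\|r\|+\|r\|^2)+Ce^{-M/3}(1+\|r\|).$$
So with probability tending to one, $\|\nabla r\|\le CM^{P+2}\Delta_*+o(1)$. This proves Theorem 1, and Theorem 2 for $\mathbf C$ of the posterior mean.

The posterior mean of $\mathbf C$ adds the integrated posterior covariance of the gradient. The posterior variance of the $i$th derivative at $x$ is
$$\sigma^2e^{-L}\sup\{(\partial_i\psi(x))^2:\ \|\psi\|_N^2+e^{-L}\|\psi\|_{\mathcal H}^2\le1\}.$$
With probability tending to one, the same polynomial approximation shows that all such $\psi$ satisfy $\|\psi\|\le2$ and $\|\nabla\psi\|_\infty\le CM^{P+2}$. The variance is then at most $C\sigma^2\tau M^{2P+4}/N\to0$. ∎

## G Proofs of Lemma 1 and the Corollaries

**Lemma 1(a).** The gradient of $u\cdot\cos\theta$ vanishes only above vertices, which gives (R1).

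Put $t_i=u_iy_i$. The bordered Hessian shows that the curvature vanishes exactly where
$$\sum_i(u_i^2-t_i^2)\prod_{l\ne i}t_l=0 .$$
This polynomial is not identically zero on the hyperplane $\sum_it_i=\beta$. If $P\ge3$ or $\beta\ne0$, take $t_1=0$ and all other coordinates nonzero. If $P=2$ and $\beta=0$, it equals $t_1(u_2^2-u_1^2)$, and $|u_1|\ne|u_2|$ by the vertex condition. The surfaces are disjoint, so (R2) holds.

Parallel normals at $\theta$ and $\theta+t\mathbf 1$ force $\sin t\,\sin(\theta_1-\theta_2)=0$. By (R2), the second factor vanishes only on a null set. This gives (R3). ∎

**Lemma 1(b).** Sard's theorem, applied to the constant terms, gives (R1).

Fix $j$, and fix $\theta$ with $\sin(\theta_1-\theta_2)\prod_i\sin\theta_i\ne0$. Choose the constant term of the $j$th cubic so that $H_j(\theta)=0$. The remaining coefficients can prescribe the gradient and Hessian of $H_j$ at $\theta$. So for almost all of them, $\theta$ is good in the sense of Section C.

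For $t\notin\pi\mathbb Z$, the point $\tilde y=\cos(\theta+t\mathbf 1)$ differs from $y=\cos\theta$. Adding $|x-y|^2$ times an affine function changes the value and gradient at $\tilde y$ freely, while fixing them at $y$. Under (R1), a violation of (R3) at a good $\theta$ requires $\tilde y$ to be interior. It therefore imposes $P\ge2$ independent equations on the pair consisting of $t$ and the coefficients. Projecting out $t$ leaves a null set of coefficients.

By Fubini, for almost all remaining coefficients the exceptional $\theta$ form a null subset of the torus. By the coarea formula, this set meets almost every level set of $H_j$ in a null set. ∎

**Corollary 1.** The formula for $\mathbf M$ and part (a) follow from $\nu=u$ and $\omega_i>0$. By reflecting coordinates, assume all $u_i>0$. We show that $u_1>u_2$ implies $\bar\omega_1>\bar\omega_2$.

On a jump hyperplane use the coordinates $t_i=u_iy_i$, so that $\xi_i^2=u_i^2-t_i^2$. Fix $t_3,\dots,t_P$. This leaves a segment on which $t_1+t_2=\beta$, and by symmetry we may take $\beta\ge0$. Put
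$$D=\xi_1^2-\xi_2^2,\qquad V(r)=r^{-1}\Big(r+\sum_{i\ge3}\xi_i\Big)^{-2}.$$
Then $(\omega_1-\omega_2)/\rho=D\,V(\xi_1+\xi_2)$. It suffices to show that this has positive integral on every nondegenerate segment. Note that $D$ is affine on the segment.

If $\beta\le u_1-u_2$, then $D\ge u_1^2-(u_2+\beta)^2\ge0$, and $D$ vanishes at no more than one point.

Otherwise, parametrize by $s=u_1-t_1\in[0,E]$, where $E=u_1+u_2-\beta\in(0,2u_2)$. Then $D(0)=-E(2u_2-E)$ and $D(E)=E(2u_1-E)$, so $m=D(E)/|D(0)|>1$. The map $s^*=E-ms$ takes $\{D<0\}$ onto $\{D>0\}$, and $D(s^*)=-mD(s)$. Furthermore,
$$\xi_2^2(s^*)=ms(2u_2-ms)\le m\,\xi_1^2(s),\qquad\xi_1^2(s^*)=\xi_2^2(s^*)-mD(s)\le m\,\xi_2^2(s).$$
So the value of $V$ at $s^*$ is at least $m^{-3/2}$ times its value at $s$. Including the Jacobian $m$, the positive part of the integral is at least $\sqrt m$ times the negative part. This proves $\bar\omega_1>\bar\omega_2$.

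By the Perron–Frobenius theorem, the top eigenvalue $\lambda$ of $\mathbf M$ is simple and has a positive eigenvector. The eigenvalue equation gives
$$\hat u_i\propto\frac{u_i}{\lambda-\bar\omega_iu_i^2/2},$$
which proves the inequality in (b). If all $u_i$ are equal, symmetry gives $\hat u=u$.

In (c), $\mathbf M$ is a diagonal matrix with distinct entries plus $uu^\top$, and no $u_i$ is zero. Its eigenvalues are therefore simple, and all estimated eigenvectors converge. The claim follows because $\mathbf M$ does not depend on $g$. ∎

**Corollary 2.** The echo vanishes because $\delta(z^i)=0$. By (R1) and compactness, $\rho$ is bounded above and away from zero. So $\mathbf G_{f,\mu}$ lies between two positive multiples of $\mathbf B_{f,\mu}$, and both claims follow. ∎
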